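\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{times}

\def\x{\mathbf{x}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\Risk{\mathrm{Risk}}
\def\Excess{\mathrm{Excess}}
\def\depth{\mathrm{depth}}

\begin{document}

\title{Stability Without Regularization:\\ Optimal Convex Learning in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine which convex learning problems can be solved, at what rate, and whether regularization solves them. For a bounded convex class of functions with values in any normed space, the minimax excess risk under convex Lipschitz losses lies between $R_N/6$ and $2R_N$, where $R_N$ is the Rademacher complexity of the \emph{linear} losses. The optimal algorithm has no regularization term: it averages empirical risk minimizers over random halves of the data. For the least squares loss it satisfies a bound, free of logarithms, that improves to order $R_N^2$ as the label noise vanishes. Tikhonov regularization is strictly weaker. In stochastic convex optimization, some regularizer succeeds if and only if the problem is learnable online. Thus the unit ball of a Banach space is learnable exactly when the space has nontrivial type, and learnable by regularization exactly when it is superreflexive. There are problems that can be learned at rate $N^{-1/2}$ on which every regularizer, convex or not, has constant excess risk.
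\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory, Tikhonov regularization, stability, stochastic convex optimization, bagging}

\section{Introduction}

A learning algorithm receives a data set $Z=(\x_i,y_i)_{i=1,..,N}$, drawn iid from an unknown distribution $\mu$ on $\X\times\Y$, and returns a decision function $f$. Here the values of $f$ lie in a real normed space $\B$ of any dimension. We fix a nonempty convex class $\F$ of such functions, scaled so that $\|f(\x)\|\le1$. The loss $V(u,y)$ of predicting $u\in\B$ is always convex in $u$. We call it \emph{admissible} if it is also $1$-Lipschitz in $u$. We write
\[
\Risk(f)=\int V(f(\x),y)\,d\mu,\qquad \Excess(f)=\Risk(f)-\inf_{h\in\F}\Risk(h).
\]
Ordinary regression is the case $\B=\R$. When $\X$ is a single point, $\F$ is a convex subset of $\B$, and the problem is called \emph{stochastic convex optimization}. We assume that $V(0,y)$ is integrable and that the maps we integrate are measurable. Both are automatic for the finitely supported distributions in our lower bounds.

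The standard method is Tikhonov regularization, which minimizes
\[
L_{Z,\Omega}(f)=\frac1N\sum_{i=1}^N V(f(\x_i),y_i)+\Omega(f)
\]
over $\F$. The usual choice is $\Omega(f)=\lambda\|f\|_{\mathcal H}^2$ for a Hilbert norm. Bousquet and Elisseeff \cite{BE} showed that this term makes the output stable, and that stability implies generalization. Rudin \cite{Rudin} combined stability with convexity to study regularized least squares as the noise and $\lambda$ vanish, and proposed those tools for other convex learning functionals. Behind this work, and behind \cite{MNPR}, lie two general questions. \emph{Which convex problems can be learned, and at what rate? Does regularization solve all of them?}

For real-valued predictions and admissible losses, the contraction principle reduces both questions to uniform convergence. For vector-valued predictions it does not. Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} showed that on the ball of a Hilbert space, empirical risk minimization can fail while Tikhonov regularization succeeds. In dimension $d$, empirical risk minimization may need order $d$ examples \cite{Feldman}; a bound for general norms, which necessarily involves $d$, is given in \cite{CLY}. Learnability is equivalent to the existence of a stable approximate minimizer \cite{SSSS}, but this does not say for which classes one exists.

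The best general dimension-free bounds that we know of involve two different quantities. Let $\G$ be the unit ball of the dual space $\B^*$, and let $\eps_1,\eps_2,\ldots$ be independent fair signs. Put
\begin{equation}\label{defR}
R_N=\sup_{\x_i\in\X,\ g_i\in\G}\ \E\sup_{f\in\F}\frac1N\sum_{i=1}^N\eps_i\,g_i(f(\x_i)).
\end{equation}
Let $S_N\ge R_N$ be the same supremum when $(\x_i,g_i)$ may depend on $\eps_1,..,\eps_{i-1}$. The \emph{Rademacher complexity} $R_N$ governs linear losses. The \emph{sequential complexity} $S_N$ governs online learning against an adversary, which is possible exactly when $S_N\to0$ \cite{RST}. For online convex optimization, regularization is known to be essentially optimal \cite{ST,SST11}. For iid data, Sridharan \cite{Sridharan} gave lower bounds in terms of $R_N$ and upper bounds in terms of $S_N$, and showed that they nearly agree under additional assumptions on the norm. In general one can have $R_N\le N^{-1/2}$ while $S_N$ does not tend to zero.

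We show that $R_N$ answers the first question, and that the answer to the second is no. Theorem 1 identifies the optimal rate. Theorem 2 treats least squares with vanishing noise. Theorem 3 says exactly when regularization succeeds.

\noindent\hrulefill\\
\noindent\textbf{Main Algorithm} (Half-Sample Averaging):\\
Fix a tolerance $\eta\ge0$. Let $A$ be any rule that assigns to each unordered data set an element of $\F$ whose empirical risk is within $\eta$ of the infimum over $\F$. Its value on the empty data set is arbitrary. For $\eps\in\{-1,1\}^N$, let $Z_\eps$ consist of the examples with $\eps_i=1$. Output
\[
f_Z:=2^{-N}\sum_{\eps}A(Z_\eps).
\]
\noindent\hrulefill

\begin{theorem}
For every admissible loss and every $\mu$, the following hold.

\noindent\textbf{(a)} The Main Algorithm satisfies $\E\,\Excess(f_Z)\le 2R_N+\eta$.

\noindent\textbf{(b)} Let $\tilde f$ be the average of its outputs on the first $t$ examples, for $t=\lfloor N/2\rfloor,..,N-1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
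\[
\Excess(\tilde f)\le 4R_N+\eta+8\sqrt{\log(2/\delta)/N}.
\]
Conversely, for the linear loss $V(u,y)=-y(u)$ with $\Y=\G$:

\noindent\textbf{(c)} Every algorithm with output $\hat f\in\F$, possibly randomized, satisfies
\[
\sup_\mu\ \E\,\Excess(\hat f)\ge R_N/6 .
\]
\end{theorem}
\noindent\hrulefill

\begin{theorem}
Let $V(u,y)=\|u-y\|^2$, with $\Y=\B$ and $\E\|y\|^2<\infty$. The Main Algorithm satisfies
\[
\sqrt{\E\,\Risk(f_Z)}\ \le\ \sqrt{\inf_{f\in\F}\Risk(f)+\eta}\ +\ 14R_N .
\]
\end{theorem}
\noindent\hrulefill

\medskip
For the last theorem, a \emph{regularizer} is any function $\Omega:\F\to\R\cup\{\infty\}$ with finite infimum. This includes plain empirical risk minimization and Ivanov regularization. An \emph{$\eta$-minimizer} of $L$ is an $f\in\F$ with $L(f)\le\inf_\F L+\eta$. We let $\tilde\B$ be the space of bounded functions on $\G$ with the supremum norm. It contains $\B$ isometrically, and by the Hahn--Banach theorem, replacing $\B$ by $\tilde\B$ changes neither $R_N$ nor $S_N$.

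\noindent\hrulefill

\begin{theorem}
Let $\X$ be a single point, and let $s=\limsup_N S_N$.

\noindent\textbf{(a)} For every $N$ there is a convex regularizer $\Omega$ such that, for every admissible loss and every $\mu$, any algorithm that returns an $\eta$-minimizer of $L_{Z,\Omega}$ has expected excess risk at most $6S_N+(2N+1)\eta$.

\noindent\textbf{(b)} Suppose $s>0$. Let $V(f,y)$ be $\|f-y\|$ or $\|f-y\|^2$, with labels in $\tilde\B$. For every $N$ there is an $\eta>0$ with the following property. For any finite list of regularizers $\Omega_1,..,\Omega_k$, there is a finitely supported $\mu$ with $\|y\|\le7$ such that, with probability at least $0.95$, every $\eta$-minimizer $f$ of every one of $L_{Z,\Omega_1},..,L_{Z,\Omega_k}$ satisfies
\[
\Excess(f)\ge s/100 .
\]
\end{theorem}
\noindent\hrulefill

\medskip
The list in part (b) may be arbitrarily long and may depend on $N$. So neither tie-breaking nor cross-validation over a grid of penalties can prevent the failure.

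Call $\F$ \emph{learnable} if some algorithm has expected excess risk tending to zero, uniformly over admissible losses and distributions. Call it \emph{learnable by regularization} if there are $\Omega_N$ and $\eta_N>0$ such that this holds whichever $\eta_N$-minimizer of $L_{Z,\Omega_N}$ is returned.

\medskip
\noindent\textbf{Corollary.} \textit{The unit ball of a Banach space is learnable if and only if the space has nontrivial type. It is learnable by regularization if and only if the space is superreflexive. There is a Banach space whose unit ball is learnable at rate $N^{-1/2}$ but is not learnable by regularization.}

\medskip
There is also an elementary example. Let $\F$ be the set of distribution functions on $(0,1]$, with the supremum norm. The Main Algorithm has expected excess risk at most $2/\sqrt N+\eta$, while each regularizer has excess risk at least $1/32$, with probability at least $0.95$, on some distribution.

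The Main Algorithm is a form of Breiman's bagging \cite{Breiman}, whose stabilizing effect was studied in \cite{PRMR,EEP}. The closest work to our proof is that of Soloff, Barber and Willett \cite{SBW,SBW2}. They prove that bagging stabilizes any bounded algorithm with real or Hilbert space outputs, by writing the effect of deleting an example as a covariance with its inclusion indicator. We use the same identity. Our additions are that pairing it with subgradients gives exactly the complexity (\ref{defR}), in any norm, and that conditioning on inclusion controls the risk itself. The stability we use holds only on average, so the tail bounds for uniformly stable algorithms, which are now free of logarithms \cite{NN}, do not give Theorem 1(b).

Our upper bounds for the Main Algorithm use the convexity of $\F$ only to place the output in $\F$. For a nonconvex class they remain true for the averaged predictor. For multiclass losses that are Lipschitz in the supremum norm, such as cross-entropy, $R_N$ is the complexity of the scalar class $(\x,j)\mapsto f_j(\x)$. Theorem 1 adds no factor depending on the number of classes, whereas the uniform convergence bounds of \cite{Lei} add a logarithmic one. For $\B=\R$, a bound like Theorem 2 was proved for empirical risk minimization in \cite{SST10}, with $R_N$ multiplied by $\log^{3/2}N$. For a class of VC dimension $d$ and noiseless labels, Theorem 2 recovers the optimal expected error $O(d/N)$ known for majority votes of empirical risk minimizers \cite{Larsen,AHLZ}.

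Section 2 reviews the two complexities, and deduces the Corollary and the example. The three theorems are proved in Sections 3, 4 and 5.

\section{Rademacher and Sequential Complexity}

Write $U_n=nR_n$. The sequence $U_n$ is nondecreasing, since we may take $g_i=0$. The sequence $R_n$ is nonincreasing, since an average of $n+1$ terms is the mean of its $n+1$ leave-one-out averages. We also need the following version of a device from the theory of type 2 spaces (see \cite{James}).

\medskip
\noindent\textbf{Repetition Lemma.} \textit{We have $U_{3n}\ge\frac32U_n$. For all $\x_i\in\X$ and $g_i\in\B^*$,}
\begin{equation}\label{weighted}
\E\sup_{f\in\F}\frac1n\sum_{i=1}^n\eps_ig_i(f(\x_i))\le 2\sqrt3\,R_n\Big(\frac1n\sum_{i=1}^n\|g_i\|^2\Big)^{1/2}.
\end{equation}

\begin{proof}
Let $m_k=\E|\eps_1+\cdots+\eps_k|$. Then $m_3=3/2$. H\"older's inequality and $\E(\eps_1+\cdots+\eps_k)^4\le3k^2$ give $m_k\ge\sqrt{k/3}$.

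Discard any zero functionals, and suppose $\|g_i\|\le m_{k_i}$. List the pair $(\x_i,g_i/m_{k_i})$ exactly $k_i$ times. The sum of the signs attached to it has the law of $\eps_iT_i$, where $T_i\ge0$ is independent of $\eps_i$ and has mean $m_{k_i}$. Jensen's inequality in the $T_i$ gives
\[
\E\sup_{f\in\F}\sum_i\eps_ig_i(f(\x_i))\le U_{k_1+\cdots+k_n}.
\]
Taking all $k_i=3$ proves the first claim. For the second, scale so that $3\sum_i\|g_i\|^2=n$, and take $k_i=\lceil3\|g_i\|^2\rceil$. The right side is then at most $U_{2n}\le2nR_n$. \qed
\end{proof}

For the rest of this section $\X$ is a single point. A Banach space has \emph{type $p$} if $\E\|\sum\eps_iu_i\|\le C(\sum\|u_i\|^p)^{1/p}$ for all finite sequences. The type is \emph{nontrivial} if $p>1$. The space is \emph{superreflexive} if it has an equivalent uniformly convex norm; such a space is reflexive. When $\F$ is the unit ball of a Banach space $\B$, the inner supremum in (\ref{defR}) is $\|\frac1N\sum\eps_ig_i\|$, and the following facts are classical.
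\begin{itemize}
\item $R_N\to0$ if and only if $\B^*$, or equivalently $\B$, has nontrivial type \cite[Chapter 13]{DJT}.
\item $S_N\to0$ if and only if $\B^*$, or equivalently $\B$, is superreflexive \cite{Pisier,PisierBook}.
\item There is a nonreflexive Banach space of type 2 \cite{James}.
\end{itemize}
Type passes to the bidual. So the dual of the last space has $R_N=O(N^{-1/2})$, and it is not superreflexive. With Theorems 1 and 3, these facts give the Corollary. They are not used in the proofs of the theorems.

\medskip
\noindent\underline{def}\quad A \emph{$\theta$-tree} in a convex set $C$ is a complete binary tree of nonempty convex sets, with root $C$, in which the two children of each node are subsets of that node and lie at distance at least $\theta$ from each other.

\medskip
This is a geometric form of sequential fat-shattering \cite{RST}. We will prove Theorem 3(b), with the bound $\theta/32$, whenever $0<\theta\le1$ and $\F$ has $\theta$-trees of every depth.

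Consider now the distribution functions on $(0,1]$. To each dyadic interval $(a,b]$ attach the distribution functions of the measures concentrated on it. This gives $1$-trees of every depth. To bound $R_N$, note that the expectation in (\ref{defR}) is convex and weak$^*$ lower semicontinuous in each $g_i$. It therefore suffices to take signed point evaluations, whose signs can be absorbed in the $\eps_i$. Order the evaluation points. A nondecreasing sequence in $[0,1]$ is a convex combination of $0$--$1$ step sequences. Hence $U_N$ is at most the expected maximum of an $N$-step simple random walk, which is at most $\sqrt N$ by the reflection principle. This proves the claims about the example.

\section{Proof of Theorem 1}

Both upper bounds come from one deterministic inequality. Let $Z^i$ denote the data set $Z$ with its $i^{\text{th}}$ example removed. Recall that a continuous convex function on $\B$ has a subgradient in $\B^*$ at every point. If the function is $1$-Lipschitz, its subgradients lie in $\G$.

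\medskip
\noindent\textbf{Lemma 1.1.} \textit{Let $V$ be convex and continuous in its first argument, and let $Z$ be any data set of $n\ge1$ examples. Let $g_i$ be a subgradient of $V(\cdot,y_i)$ at $f_{Z^i}(\x_i)$. Then for every $f\in\F$,}
\[
\frac1n\sum_{i=1}^n\Big[V(f_{Z^i}(\x_i),y_i)-V(f(\x_i),y_i)\Big]\le\eta+2\,\E\sup_{h\in\F}\frac1n\sum_{i=1}^n\eps_ig_i(h(\x_i)).
\]

\begin{proof}
All expectations here are over the signs. Write $\ell_i(h)=V(h(\x_i),y_i)$ and $A_\eps=A(Z_\eps)$. Define
\[
f_i^+=\E[A_\eps\mid\eps_i=1],\qquad f_i^-=\E[A_\eps\mid\eps_i=-1].
\]
Then $f_i^-=f_{Z^i}$, and
\begin{equation}\label{cov}
f_i^+-f_i^-=2\,\E[\eps_iA_\eps].
\end{equation}

The function $f_i^+$ averages only minimizers that have seen the $i^{\text{th}}$ example. By Jensen's inequality and the definition of $A$,
\begin{align*}
\sum_i\ell_i(f_i^+)&\le\sum_i\E[\ell_i(A_\eps)\mid\eps_i=1]=2\,\E\sum_{i:\,\eps_i=1}\ell_i(A_\eps)\\
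&\le2\,\E\sum_{i:\,\eps_i=1}(\ell_i(f)+\eta)=\sum_i\ell_i(f)+n\eta .
\end{align*}

Next we compare $f_i^-$ with $f_i^+$. The subgradient $g_i$ is taken at an averaged function, so it does not depend on $\eps$. By (\ref{cov}),
\begin{align*}
\sum_i\big[\ell_i(f_i^-)-\ell_i(f_i^+)\big]&\le\sum_ig_i\big(f_i^-(\x_i)-f_i^+(\x_i)\big)\\
&=2\,\E\sum_i(-\eps_i)\,g_i(A_\eps(\x_i))\le2\,\E\sup_{h\in\F}\sum_i\eps_ig_i(h(\x_i)).
\end{align*}
Add the two bounds and divide by $n$. \qed
\end{proof}

The same computation with norming functionals in place of subgradients gives $\frac1n\sum_i\|f_Z(\x_i)-f_{Z^i}(\x_i)\|\le R_n$. This is the sense in which the Main Algorithm is stable. We now prove the three parts of the theorem.

\medskip
\noindent\textbf{Expected Risk.} Apply Lemma 1.1 to $n=N+1$ iid examples. For an admissible loss its right side is at most $\eta+2R_{N+1}\le\eta+2R_N$. Since $Z^i$ is an iid sample of size $N$ independent of $(\x_i,y_i)$, each bracket on the left has expectation $\E\,\Risk(f_{Z^i})-\Risk(f)$. Optimizing over $f$ proves (a).

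\medskip
\noindent\textbf{High Probability.} We use the forward and backward martingale method of \cite{ACSZ}; see also \cite{DKY}. Let $f_t$ be the output on the first $t$ examples. Here $t$ runs over the $m=\lceil N/2\rceil$ values $\lfloor N/2\rfloor,..,N-1$. Fix $f\in\F$, and put
\[
X_t=V(f_t(\x_{t+1}),y_{t+1})-V(f(\x_{t+1}),y_{t+1})\in[-2,2],\qquad b=\sqrt{8m\log(2/\delta)}.
\]
Given the first $t$ examples, $X_t$ has mean $\Risk(f_t)-\Risk(f)$. By the Azuma--Hoeffding inequality, with probability at least $1-\delta/2$,
\[
\sum_t\big[\Risk(f_t)-\Risk(f)\big]\le\sum_tX_t+b .
\]

Let $\mathcal A_t$ be the $\sigma$-field of events invariant under permutations of the first $t$ examples. These $\sigma$-fields decrease with $t$, and $X_t$ is $\mathcal A_t$-measurable. The conditional mean $\E[X_t\mid\mathcal A_{t+1}]$ is the left side of Lemma 1.1 for the first $t+1$ examples. Since $t+1>N/2$, it is at most
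\[
\eta+2R_{t+1}\le\eta+2U_N/(t+1)\le\eta+4R_N .
\]
The Azuma--Hoeffding inequality in reversed time gives $\sum_tX_t\le m(\eta+4R_N)+b$ with probability at least $1-\delta/2$. On both events, convexity yields
\[
\Risk(\tilde f)-\Risk(f)\le\eta+4R_N+2b/m\le\eta+4R_N+8\sqrt{\log(2/\delta)/N}.
\]
Letting $\Risk(f)$ decrease to its infimum proves (b).

\medskip
\noindent\textbf{Lower Bound.} We combine a standard random-sign argument, as in \cite{Sridharan}, with the Repetition Lemma. Fix $(\x_i,g_i)\in\X\times\G$ for $i\le3N$. Draw $\eps\in\{-1,1\}^{3N}$, and let $\mu$ be the law of $(\x_i,\eps_ig_i)$ for a uniform index $i$. Then
\[
3N\,\Excess(\hat f)=\sup_{f\in\F}\sum_{i\le3N}\eps_ig_i(f(\x_i))-\sum_{i\le3N}\eps_ig_i(\hat f(\x_i)).
\]
Condition on the sampled indices, which form a set $I$ with $|I|\le N$. The signs outside $I$ are independent of $\hat f$, so their terms in the last sum have mean zero. Since $\hat f\in\F$, the terms in $I$ have total mean at most $U_N$. Taking the supremum over the pairs $(\x_i,g_i)$ gives
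\[
\sup_\mu\E\,\Excess(\hat f)\ge\frac{U_{3N}-U_N}{3N}\ge\frac{U_N}{6N}=\frac{R_N}6 .
\]
This proves (c). \qed

\medskip
In practice one would average over only $T$ randomly drawn halves. If $\B$ is a Hilbert space, a variance computation shows that this adds at most $T^{-1/2}$ to the bound in (a). For any norm in dimension $d$ it adds at most $\sqrt{d/T}$, by John's theorem.

\section{Proof of Theorem 2}

The least squares loss is not Lipschitz, but its subgradients are small wherever the loss is small. Indeed, if $g\in\G$ satisfies $g(u-y)=\|u-y\|$, then $2\|u-y\|\,g$ is a subgradient of $V(\cdot,y)$ at $u$.

Take $n=N+1$ iid examples, and let
\[
Q=\frac1n\sum_{i=1}^n\|f_{Z^i}(\x_i)-y_i\|^2 .
\]
We can choose the subgradients in Lemma 1.1 so that $\frac1n\sum_i\|g_i\|^2\le4Q$. That lemma and (\ref{weighted}) give, for every $f\in\F$,
\[
Q\le\frac1n\sum_{i=1}^n\|f(\x_i)-y_i\|^2+\eta+8\sqrt3\,R_n\sqrt Q .
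\]
The number $\rho=\E Q$ is the expected risk of the Main Algorithm on $N$ examples. It is finite because $\F$ is bounded. Let $\rho_*=\inf_\F\Risk$. Taking expectations and using Jensen's inequality,
\[
\rho\le\rho_*+\eta+14R_N\sqrt\rho .
\]
Solving this quadratic inequality gives $\sqrt\rho\le\sqrt{\rho_*+\eta}+14R_N$. \qed

\medskip
In particular, suppose $y=\overline f(\x)+c\,b$, where $\overline f\in\F$, $c\ge0$, and the noise $b$ satisfies only $\E\|b\|^2\le1$. For $\eta=0$ the triangle inequality gives
\[
\big(\E\|f_Z(\x)-\overline f(\x)\|^2\big)^{1/2}\le2c+14R_N .
\]
So whenever $R_N\to0$, the output converges to $\overline f$ in mean square as $c\to0$ and $N\to\infty$, with no condition linking the two limits.

\section{Proof of Theorem 3}

In this section $\F$ is a convex subset of the unit ball of $\B$. We write $d(f,C)$ for the distance from $f$ to a set $C$.

\medskip
\noindent\textbf{Construction of a Regularizer.} Following the method of \cite{Pisier,SST11}, we build $\Omega$ from martingales. A \emph{walk} is a finite sequence $f_t=f_{t-1}+\eps_te_t$, $t=1,..,T$, where $e_t\in\B$ depends only on $\eps_1,..,\eps_{t-1}$ and every $f_t$ lies in $\F$. Put
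\[
\Phi(f)=\sup\ \E\sum_t(\|e_t\|-S_N)_+ ,
\]
where the supremum is over all walks with $f_0=f$.

\medskip
\noindent\textbf{Lemma 3.1.} \textit{We have $0\le\Phi\le NS_N$. For all $u,v\in\F$,}
\begin{equation}\label{mid}
\Phi\Big(\frac{u+v}2\Big)\ge\frac{\Phi(u)+\Phi(v)}2+\Big(\frac{\|u-v\|}2-S_N\Big)_+ .
\end{equation}

\begin{proof}
For (\ref{mid}), step from the midpoint to $u$ or $v$, and continue with any walk from there.

For the upper bound, fix a walk. Call step $t$ \emph{long} if $\|e_t\|>S_N$, and let $P$ be the number of long steps. Divide them, in order, into groups of $N$; the last group may be shorter. Choose $g_t\in\G$ with $g_t(e_t)=\|e_t\|$. Both $g_t$ and the group to which step $t$ belongs are determined by $\eps_1,..,\eps_{t-1}$. Also $\E[\eps_tf_T\mid\eps_1,..,\eps_{t-1}]=e_t$. Hence the $j^{\text{th}}$ group $I_j$ satisfies
\[
\E\sum_{t\in I_j}\|e_t\|=\E\sum_{t\in I_j}\eps_tg_t(f_T)\le NS_N\,\mathbb P(I_j\ne\emptyset).
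\]
To justify the inequality, generate the signs from two independent streams, using the first at the steps of $I_j$ and the second at all other steps. Condition on the second stream, which determines whether $I_j$ is empty. Each functional of the group then depends only on earlier signs of the first stream. After padding with zero functionals, the definition of $S_N$ applies.

There are at most $1+P/N$ nonempty groups. Summing over $j$, the expected total length of the long steps is at most $NS_N+S_N\,\E P$. Subtracting $S_N\,\E P$ gives the bound. \qed
\end{proof}

Take $\Omega=-2\Phi/N$. It has values in $[-2S_N,0]$ and is midpoint convex, so it is convex. Let $Z$ and $Z'$ differ in one example, and let $u$ and $v$ be $\eta$-minimizers of $L=L_{Z,\Omega}$ and $L'=L_{Z',\Omega}$. Since $L(\frac{u+v}2)\ge L(u)-\eta$, inequality (\ref{mid}) gives
\[
L(v)-L(u)\ge\frac2N\big(\|u-v\|-2S_N\big)-2\eta .
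\]
The same bound holds for $L'(u)-L'(v)$. The sum of these two differences is at most $\frac2N\|u-v\|$, because $L-L'$ is $\frac2N$-Lipschitz. Therefore
\[
\|u-v\|\le4S_N+2N\eta .
\]
Exchanging a training example with an independent copy, as in \cite{BE}, shows that the expected risk of $u$ exceeds its expected empirical risk by at most this amount. The empirical risk of $u$ exceeds that of any fixed $f\in\F$ by at most $2S_N+\eta$. Adding these proves (a).

\medskip
\noindent\textbf{Failure of Every Regularizer.} The idea is that a deep tree contains a node whose many descendants are almost equally attractive to the regularizer. There we plant one candidate for each possible data set, and make the algorithm choose the candidate that memorizes its data. We need two lemmas. The first is the usual mistake-bound argument of online learning \cite{BPS,RST}.

\medskip
\noindent\textbf{Lemma 3.2.} \textit{If the $\theta$-trees in $\F$ have bounded depth, then $s\le2\theta$.}

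\begin{proof}
Let $\depth(C)$ be the largest depth of a $\theta$-tree in $C$, with $\depth(\emptyset)=-1$, and let $D=\depth(\F)$. For nonempty convex $C\subseteq\F$ and $g\in\G$, put
\[
p=p(C,g)=\sup\{a:\depth(C\cap\{g\ge a\})=\depth(C)\}\in[-1,1].
\]
The set $C^+=C\cap\{g\ge p+2\theta\}$ has smaller depth than $C$. So does $C^-=C\cap\{g\le p-2\theta\}$. Otherwise $C^-$ and $C\cap\{g\ge p-\theta\}$ would be the children of the root in a deeper tree.

Let $g_t\in\G$ depend on $\eps_1,..,\eps_{t-1}$, and let $f\in\F$. Start with $C=\F$. At time $t$ put $p_t=p(C,g_t)$. If $|g_t(f)-p_t|\ge2\theta$, replace $C$ by whichever of $C^\pm$ contains $f$. There are at most $D$ replacements, so
\[
\sum_{t\le N}\eps_tg_t(f)\le\sum_{t\le N}\eps_tp_t+2\theta N+2D .
\]
There are at most $(2N+1)^D$ possible lists of times and directions of replacements. Each list defines a sequence $p_t\in[-1,1]$ depending only on $\eps_1,..,\eps_{t-1}$, where we set $p_t=0$ if $C$ has become empty. The sub-Gaussian maximal inequality gives
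\[
S_N\le\sqrt{2D\log(2N+1)/N}+2\theta+2D/N .
\]
Let $N\to\infty$. \qed
\end{proof}

\noindent\textbf{Lemma 3.3.} \textit{Let $p\ge2$ and $q\ge1$ be integers, let $\tau>0$, and let $M\ge p\,(1+(3+1/\tau)^{pq})$. Let $W_1,..,W_M$ be subsets of the unit ball of $\B$ at mutual distance at least $6\tau$, each the convex hull of $q$ points. Then we can select $p$ of them so that each is at distance at least $2\tau$ from the linear span of the other $p-1$.}

\begin{proof}
Fix a subspace of dimension at most $pq$. For each $W_j$ at distance less than $2\tau$ from it, pick a point of the subspace within $2\tau$ of $W_j$. These points are at least $2\tau$ apart and have norm at most $1+2\tau$. By comparing volumes, there are at most $M_0=(3+1/\tau)^{pq}$ of them.

Now select $p$ distinct sets uniformly at random. Given the other $p-1$, a selected set is too close to their span with probability at most $M_0/(M-p+1)<1/p$. A union bound finishes the proof. \qed
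\end{proof}

We return to part (b). Let $\theta=s/3$. By Lemma 3.2, $\F$ has $\theta$-trees of every depth. From here on we use only this fact and $0<\theta\le1$. Set
\[
\tau=\frac\theta8,\quad \kappa=\frac\tau{12},\quad K=10N^2,\quad m=\binom KN,\quad \xi=\frac\tau{4m+2},\quad \eta=\frac{\kappa\xi}{9N}.
\]
Let $M$ be a power of $2$ that satisfies Lemma 3.3 with $p=m+1$ and $q=k+1$.

\medskip
\noindent\textit{Step 1: Labels.} Let $\ell:\B\to\R$ be convex and $1$-Lipschitz, with $0\le\ell\le2$ on $\F$. Define a label $y_\ell\in\tilde\B$ by
\[
y_\ell(g)=\sup_{h\in\F}\big(g(h)-\ell(h)\big)-4\in[-7,-3].
\]
For $f\in\F$ we have $0<g(f)-y_\ell(g)\le4+\ell(f)$, with equality on the right when $g$ is a subgradient of $\ell$ at $f$. Thus $\|f-y_\ell\|=4+\ell(f)$.

For the squared loss, divide the loss and the regularizers by $8$. Every $\eta$-minimizer remains an $\eta$-minimizer, and excess risks only shrink. After subtracting a constant, the loss is $\phi(\ell(f))$, where $\phi(t)=t$ or $\phi(t)=t+t^2/8$. In both cases
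\[
\phi(0)=0,\qquad 1\le\phi'\le3/2\quad\text{on }[0,2].
\]
We may also assume $\inf\Omega_a=0$ for each $a=1,..,k$. Then $\inf L_{Z,\Omega_a}\le3$ for such labels. Since $\eta<1$, replacing $\Omega_a$ by $\min(\Omega_a,5)$ does not change the $\eta$-minimizers. So we assume $0\le\Omega_a\le5$.

\medskip
\noindent\textit{Step 2: A node where the regularizers are flat.} For nonempty convex $C\subseteq\F$, define
\[
r_a(C)=\inf\Big\{\Omega_a(f)+\phi\big(\tfrac13d(f,C)\big):\ f\in\F,\ d(f,C)\le\tau\Big\}\in[0,6].
\]
Shrinking $C$ cannot decrease $r_a(C)$. Let $r=\sum_ar_a$. Start at the root of a $\theta$-tree of depth $(\lceil6k/\eta\rceil+1)\log_2M$. Examine the $M$ descendants that lie $\log_2M$ levels below the current node. If one of them raises $r$ by more than $\eta$, move to it and repeat.

Since $0\le r\le6k$, this stops before the bottom of the tree. We obtain a convex set $C$, and convex subsets $C_1,..,C_M$ at mutual distance at least $\theta$, with $r_a(C_j)\le r_a(C)+\eta$ for all $a$ and $j$. Because $d(\cdot,C)\le d(\cdot,C_j)$, there are points $u_{a,j}\in\F$ with
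\begin{equation}\label{cand}
d(u_{a,j},C_j)\le\tau,\qquad \Omega_a(u_{a,j})+\phi\big(\tfrac13d(u_{a,j},C)\big)\le r_a(C)+2\eta .
\end{equation}

\medskip
\noindent\textit{Step 3: The distribution.} Let $W_j$ be the convex hull of $u_{1,j},..,u_{k,j}$ and one point of $C_j$. Every point of $W_j$ is within $\tau$ of $C_j$, so these sets are at mutual distance at least $\theta-2\tau=6\tau$. Select $m+1$ of them by Lemma 3.3. Call one of them $W_*$. Index the others, and their points $u_{a,j}$, by the $N$-element subsets $J$ of $\{1,..,K\}$.

Let $h_J(f)$ be the distance from $f$ to the linear span of the selected sets other than $W_J$. This is a $1$-Lipschitz seminorm. It vanishes on those other sets and is at least $2\tau$ on $W_J$. For $z\in\{1,..,K\}$, let $\Delta_z$ be the convex hull of the sets $W_J$ with $z\in J$, and put
\[
\ell_z(f)=\frac13\Big[d(f,C)+\max_{J:\,z\notin J}h_J(f)+\kappa\,d(f,\Delta_z)\Big].
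\]
The middle term is modeled on the counterexamples to empirical risk minimization in \cite{SSSS,Feldman}. The function $\ell_z$ is convex and $1$-Lipschitz, and it takes values in $[0,2]$ on $\F$. Let $\mu$ be the law of $y_{\ell_z}$ for uniform $z$. At a point of $W_*\cap C$ the first two terms vanish, so
\begin{equation}\label{best}
\inf_\F\Risk\le\phi(2\kappa/3)\le\kappa .
\end{equation}

\medskip
\noindent\textit{Step 4: Every near-minimizer fails.} With probability at least $1-\binom N2/K\ge0.95$, the sampled values $z_1,..,z_N$ are distinct. Suppose they are, and let $J_0=\{z_1,..,z_N\}$. Let $f$ be an $\eta$-minimizer of some $L_{Z,\Omega_a}$. We claim that $\Risk(f)\ge\tau/3$. This is clear if $d(f,C)>\tau$, so assume $d(f,C)\le\tau$.

At $u_{a,J_0}$ the last two terms of every $\ell_{z_i}$ vanish. Using the definition of $r_a$ and $\phi'\ge1$ on the left, and (\ref{cand}) on the right,
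\[
r_a(C)+\frac\kappa{3N}\sum_{i=1}^Nd(f,\Delta_{z_i})\le L_{Z,\Omega_a}(f)\le L_{Z,\Omega_a}(u_{a,J_0})+\eta\le r_a(C)+3\eta .
\]
Hence $d(f,\Delta_{z_i})\le\xi$ for every $i$.

Choose $v\in\Delta_{z_1}$ with $\|f-v\|\le\xi$. Write it as a convex combination $v=\sum_Jp_Jv_J$ with $v_J\in W_J$. Then $h_J(v)=p_Jh_J(v_J)\ge2\tau p_J$ for every $J$. If $J\ne J_0$, some $z_i$ is not in $J$, and $h_J$ vanishes on $\Delta_{z_i}$. This gives $h_J(v)\le2\xi$, and so $p_J\le\xi/\tau$. It follows that
\[
h_{J_0}(f)\ge2\tau p_{J_0}-\xi\ge2\tau-(2m+1)\xi=\tfrac32\tau .
\]
A fresh $z$ lies outside $J_0$ with probability $1-N/K\ge0.9$, and then $\ell_z(f)\ge\tau/2$. So $\Risk(f)\ge0.45\,\tau$, which proves the claim. By (\ref{best}),
\[
\Excess(f)\ge\frac\tau3-\frac\tau{12}=\frac\theta{32}.
\]
For $\theta=s/3$ this exceeds $s/100$, and part (b) follows. \qed

\section{Conclusion}

In every norm, learning with convex Lipschitz losses has the same minimax rate as learning with linear losses, up to an absolute constant. Averaging empirical risk minimizers over halves of the data attains this rate, without a regularization parameter and without knowledge of the norm. In stochastic convex optimization, Tikhonov regularization succeeds only on the smaller family of problems that can also be learned online.

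Two questions remain open. Theorem 3 decides whether the risk of the best regularizer tends to zero, but places its rate only between the orders $R_N$ and $S_N$. Its negative part covers every finite list of regularizers, and we do not know whether it extends to an entire path $\lambda\Omega$, $0\le\lambda<\infty$, with $\lambda$ chosen from the data.

\begin{thebibliography}{99}

\bibitem{ACSZ} Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: Optimal PAC bounds without uniform convergence. FOCS (2023)

\bibitem{AHLZ} Aden-Ali, I., H{\o}gsgaard, M.M., Larsen, K.G., Zhivotovskiy, N.: Majority-of-three: the simplest optimal learner? COLT (2024)

\bibitem{BPS} Ben-David, S., P\'al, D., Shalev-Shwartz, S.: Agnostic online learning. COLT (2009)

\bibitem{BE} Bousquet, O., Elisseeff, A.: Stability and generalization. J. Mach. Learn. Res. 2, 499--526 (2002)

\bibitem{Breiman} Breiman, L.: Bagging predictors. Machine Learning 24 (1996)

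\bibitem{CLY} Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization. AISTATS (2024)

\bibitem{DJT} Diestel, J., Jarchow, H., Tonge, A.: Absolutely Summing Operators. Cambridge University Press (1995)

\bibitem{DKY} Dughmi, S., Kalayci, Y., York, G.: Is transductive learning equivalent to PAC learning? ALT (2025)

\bibitem{EEP} Elisseeff, A., Evgeniou, T., Pontil, M.: Stability of randomized learning algorithms. J. Mach. Learn. Res. 6 (2005)

\bibitem{Feldman} Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. NIPS (2016)

\bibitem{James} James, R.C.: Nonreflexive spaces of type 2. Israel J. Math. 30 (1978)

\bibitem{Larsen} Larsen, K.G.: Bagging is an optimal PAC learner. COLT (2023)

\bibitem{Lei} Lei, Y., Dogan, \"U., Zhou, D.-X., Kloft, M.: Data-dependent generalization bounds for multi-class classification. IEEE Trans. Inform. Theory 65 (2019)

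\bibitem{MNPR} Mukherjee, S., Niyogi, P., Poggio, T., Rifkin, R.: Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. Adv. Comput. Math. 25 (2006)

\bibitem{NN} Nguyen-Cung, T., Nguyen, B.T.: Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870 (2026)

\bibitem{Pisier} Pisier, G.: Martingales with values in uniformly convex spaces. Israel J. Math. 20 (1975)

\bibitem{PisierBook} Pisier, G.: Martingales in Banach Spaces. Cambridge University Press (2016)

\bibitem{PRMR} Poggio, T., Rifkin, R., Mukherjee, S., Rakhlin, A.: Bagging regularizes. MIT AI Memo 2002-003 (2002)

\bibitem{RST} Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. J. Mach. Learn. Res. 16 (2015)

\bibitem{Rudin} Rudin, C.: Stability analysis for regularized least squares regression. arXiv preprint (2005)

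\bibitem{SSSS} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. 11 (2010)

\bibitem{SBW} Soloff, J.A., Barber, R.F., Willett, R.: Bagging provides assumption-free stability. J. Mach. Learn. Res. 25 (2024)

\bibitem{SBW2} Soloff, J.A., Barber, R.F., Willett, R.: Stability via resampling: statistical problems beyond the real line. arXiv preprint (2024)

\bibitem{SST10} Srebro, N., Sridharan, K., Tewari, A.: Smoothness, low noise and fast rates. NIPS (2010)

\bibitem{SST11} Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. NIPS (2011)

\bibitem{Sridharan} Sridharan, K.: Learning from an Optimization Viewpoint. PhD thesis, Toyota Technological Institute at Chicago (2012)

\bibitem{ST} Sridharan, K., Tewari, A.: Convex games in Banach spaces. COLT (2010)

\end{thebibliography}

\end{document}
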